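# Single-input linearizing vaccination laws for an age-dependent SIR model: which age profiles are minimum phase?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An age-dependent SIR model with age-independent infectivity is studied, in which the vaccination rate is a fixed age profile $\theta$ multiplied by one scalar input. The input linearizes the dynamics of a reproduction number, so that a weighted prevalence decays at a prescribed rate. This leaves infinite-dimensional zero dynamics. A transmission coefficient is called admissible when the prescribed rate corresponds to a positive constant input. The system is shown to be minimum phase for all admissible coefficients if and only if an undamped oscillator, forced by $\theta$ from rest, stays nonnegative whatever its frequency. Otherwise some smooth admissible coefficient makes the closed loop unstable for every gain. This happens for every programme with an upper age limit. For nondecreasing profiles and a large enough gain, a bounded nonnegative version of the law makes the disease-free equilibrium globally exponentially stable. For profiles that are constant on age classes with rationally independent limits, the local and global properties, required for all admissible coefficients, are both equivalent to monotonicity.

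*Key words:* epidemiology, distributed parameter systems, feedback linearization, zero dynamics, positivity, stability.

## 1 Introduction

A health authority usually decides once which ages are eligible for a vaccine and with what priority, and afterwards adjusts only the intensity of the campaign. In an age-dependent epidemic model, the vaccination rate then has the form $\Theta(t,a)=u(t)\theta(a)$, with a fixed profile $\theta$ and a scalar input $u$.

The dynamical analysis of the age-dependent SIR model is classical (see e.g. [6]). Sonveaux and Winkin [13] extended Isidori's feedback linearization [7] to this model; age-independent designs can be found in [3]. Their input is free at every age and the complete state is linearized, so no zero dynamics remains. Recent optimization studies such as [1] and [12] also use one input per age or age class. With a single input, only one scalar output can be assigned, and the rest of the age distribution evolves on its own. The question studied here is the following: *for which profiles $\theta$ is this internal motion stable, whatever the age dependence of transmission?*

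The closest results concern age-structured chemostats [8], [11] and their multi-species extensions [14]. There the scalar input acts equally on all ages. It can therefore be factored out, and the internal dynamics is a linear renewal equation governed by the ergodic theorem of demography. This corresponds to $\theta\equiv1$. The reduction is lost for an age-selective input, and we know of no characterization in that case.

The regulated output used here is the reproduction number of the current susceptible profile, corrected for the desired decay rate. Three answers are obtained, each for the class of transmission coefficients for which this rate corresponds to a positive constant input.

- The system is minimum phase for all such coefficients exactly when all truncated sine transforms of $\theta$ are nonnegative (Theorem 1).
- If $\theta$ is nondecreasing and the gain is large enough, the saturated linearizing law is globally exponentially stabilizing for the full nonlinear model (Theorem 2).
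- The input that holds the output at its target is nonnegative, for all such coefficients and after all disease-free vaccination histories, exactly when $\theta$ is nondecreasing (Theorem 3).

The sine transform condition is related to Pólya's work on zeros of Fourier transforms [10] and to negative imaginary systems [9]. The global proof uses Doeblin's minorization argument, whose application to linear population models is developed in [2].

Section 2 presents the model, its normal form and the feedback. Section 3 contains the local analysis, the criterion and two examples. Global stabilization and positivity are treated in Section 4.

## 2 Model formulation

### 2.1 Normalized SIR model with a single input

The normalized model of [13] is used, with stationary population density $c(a)=B\exp(-\int_0^a\mu)$ on $[0,L)$, where $B>0$ and $L<\infty$. The proportions $s$ and $i$ of susceptible and infected individuals satisfy

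$$
\begin{aligned}
(\partial_t+\partial_a)s&=-\big(u(t)\theta(a)+\beta(a)J(t)\big)s, & s(t,0)&=1,\\
(\partial_t+\partial_a)i&=-\gamma(a)i+\beta(a)J(t)s, & i(t,0)&=0,
\end{aligned}\tag{1}
$$

where $J(t)=\int_0^Lc(a)i(t,a)\,da$ and $u\ge0$. The following assumptions hold throughout.

- The death rate $\mu\ge0$ is locally integrable on $[0,L)$, and the recovery rate $\gamma\ge0$ is in $L^\infty(0,L)$.
- The transmission coefficient $\beta$ is Lipschitz and strictly positive on $[0,L]$.
- The profile $\theta\ge0$ is a nonzero element of $L^\infty(0,L)$.

Put $\Phi(a)=\int_0^a\theta$, and let $\underline a=\max\{a:\Phi(a)=0\}<L$ be the entry age of the programme. The state $x=(s,i)$ belongs to

$$\mathcal X=\{(s,i)\in L^1(0,L)^2:\ s\ge0,\ i\ge0,\ s+i\le1\},$$

and $\|\cdot\|$ denotes the $L^1\times L^1$ norm. Solutions are understood along characteristics. In particular, for $t\ge a$,

$$s(t,a)=\exp\Big(-\int_0^a\big[\theta(a-\tau)u(t-\tau)+\beta(a-\tau)J(t-\tau)\big]d\tau\Big),\tag{2}$$

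$$i(t,a)=\int_0^a\beta(\sigma)\,s(t-a+\sigma,\sigma)\,J(t-a+\sigma)\,e^{-\int_\sigma^a\gamma}\,d\sigma.\tag{3}$$

Integrals without limits are over $[0,L]$, $j$ is the imaginary unit, and $|f|_t=\sup_{[t-L,t]}|f|$. The letter $C$ denotes constants that are independent of time and of the initial state.

### 2.2 Model in normal form

Fix a desired decay rate $r>0$. For $\rho\in\mathbb R$, define

$$v_\rho(a)=\int_a^Lc(b)\exp\Big(\int_a^b(\rho-\gamma)\Big)db,\qquad V_\rho=\int v_\rho\, i.$$

Up to the factor $c(a)$, the weight $v_\rho$ is Fisher's reproductive value [4] of an infected individual. It is Lipschitz, positive on $[0,L)$, zero at $L$, and satisfies $v_\rho'=-c-(\rho-\gamma)v_\rho$. Testing (1) against it gives

$$\dot V_\rho=-\rho V_\rho+\Big(\int\beta v_\rho s-1\Big)J.\tag{4}$$

Write $v=v_r$, $V=V_r$ and $w=\beta v$, and take as output

$$y=\int w\,s.$$

For $r=0$ this would be the reproduction number of [13], evaluated at the current susceptible profile. Testing the first equation of (1) against $w$ completes the normal form

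$$\dot V=-rV+(y-1)J,\qquad \dot y=F-uG,\tag{5}$$

where

$$F=w(0)+\int(w'-\beta wJ)s,\qquad G=\int\theta ws.$$

As long as infection is present, the linear dynamics $\dot V=-rV$ is thus equivalent to $y\equiv1$. The motions with $y\equiv1$ form the *zero dynamics*.

The coefficient $\beta$ is called *admissible* if

$$\int_0^{\underline a}w<1<\int_0^Lw.\tag{6}$$

The map $u\mapsto\int we^{-u\Phi}$ decreases strictly from the right-hand side of (6) to its left-hand side. Hence (6) holds exactly when there is $u^\star>0$, necessarily unique, such that

$$s^\star=e^{-u^\star\Phi},\qquad\int ws^\star=1.$$

The target is the disease-free equilibrium $x^\star=(s^\star,0)$. With $W=ws^\star$, one has $G^\star:=G(x^\star)=\int\theta W>0$ and $F(x^\star)=u^\star G^\star$.

### 2.3 Feedback design

For an admissible $\beta$, a gain $\kappa>0$ and a floor $g_0\in(0,G^\star)$, the vaccination law is

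$$u=U(x)=\frac{\max\{0,\ F+\kappa(y-1)\}}{\max\{G,\ g_0\}}.\tag{7}$$

It is called *unsaturated* where $F+\kappa(y-1)>0$ and $G>g_0$. This is the case near $x^\star$. There (7) is the usual input-output linearizing law, and it gives $\dot y=-\kappa(y-1)$. Since there is no division by $J$, the switch-off rule of [13] is not needed.

## 3 Dynamical analysis of the closed-loop model

### 3.1 Well-posedness and linearized stability

**Lemma 1.** *For each $x_0\in\mathcal X$, system (1), (7) has a unique solution $x\in C([0,\infty);\mathcal X)$. On bounded time intervals it is Lipschitz continuous with respect to $x_0$. If $i_0\ne0$, then $J(t)>0$ for all $t\geq0$, and this also holds under any nonnegative locally bounded input.*

*Proof.* The maps $U$ and $J$ are bounded and Lipschitz on $\mathcal X$. Regard $u$ and $J$ in (1) as given nonnegative continuous functions. Along each characteristic, (1) is then a linear system that preserves the triangle $s,i\ge0$, $s+i\le1$ and is nonexpansive for the $\ell^1$ norm. Two such solutions therefore satisfy

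$$\|x(t)-\hat x(t)\|\le\|x_0-\hat x_0\|+C\int_0^t\big(|u-\hat u|+|J-\hat J|\big).$$

Picard iteration on $(u,J)$ and Grönwall's inequality give the first two assertions.

If $i_0\neq0$, then $J(0)>0$. If $J>0$ on $[0,t)$, then (2) and (3) give $i(t,a)>0$ for small $a>0$, so $J(t)>0$. Hence the continuous function $J$ has no first zero. $\square$

Linearizing (2) at $x^\star$ shows that the transfer function from $u$ to $y$ is $-H$, where

$$H(z)=\int W(a)\chi(a,z)\,da,\qquad\chi(a,z)=\int_0^a\theta(a-\tau)e^{-z\tau}d\tau.\tag{8}$$

The system is called *minimum phase* if $H$ has no zero in $\operatorname{Re}z\ge0$. By Fubini's theorem,

$$H(z)=\int k(\tau)e^{-z\tau}d\tau,\qquad k(\tau)=\int_0^{L-\tau}\theta(\sigma)W(\sigma+\tau)\,d\sigma.$$

The kernel $k$ is Lipschitz, with $k(0)=G^\star$ and $k(L)=0$. Since $W(L)=0$,

$$h(\tau):=k'(\tau)+\kappa k(\tau)=\int_\tau^L(W'+\kappa W)(a)\,\theta(a-\tau)\,da,$$

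and an integration by parts gives

$$(z+\kappa)H(z)=G^\star+\int h(\tau)e^{-z\tau}d\tau.\tag{9}$$

In any half-plane $\operatorname{Re}z\ge\alpha$, the right-hand side tends to $G^\star$ at infinity. Hence $H$ has finitely many zeros there.

**Lemma 2.** *Let $\beta$ be admissible, $\kappa>0$ and $0<g_0<G^\star$.*

*(a) If the system is minimum phase, then $x^\star$ is locally exponentially stable in $\mathcal X$ for (1), (7).*

*(b) If $H$ has a zero with positive real part, then $x^\star$ is unstable. More precisely, there are $d>0$ and initial states arbitrarily close to $x^\star$, with $i_0\ne0$ and $y(0)=1$, whose trajectories leave the ball $\|x-x^\star\|\le d$. From these states, any nonnegative locally bounded input that imposes $\dot V=-rV$ for all $t\geq0$ also drives the state out of this ball.*

*Proof.* Put $\tilde u=u-u^\star$ and $\xi(t,a)=\int_0^a\theta(a-\tau)\tilde u(t-\tau)d\tau$. Since $W'=(w'-u^\star\theta w)s^\star$, the unsaturated law reads

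$$\tilde u\,G=\int(W'+\kappa W)\Big(\frac s{s^\star}-1\Big)-J\int\beta ws.$$

When (2) holds at all ages, this becomes

$$\mathcal L\tilde u(t)=N[\tilde u](t)+O(|J|_t),\tag{10}$$

where

$$\mathcal Lf(t)=G^\star f(t)+\int h(\tau)f(t-\tau)d\tau,$$

$$N[\tilde u](t)=\tilde u(t)\int\theta W(1-e^{-\xi})+\int(W'+\kappa W)(e^{-\xi}-1+\xi).$$

One has $N[0]=0$ and, on bounded sets,

$$|N[f_1](t)-N[f_2](t)|\le C\big(|f_1|_t+|f_2|_t\big)|f_1-f_2|_t.\tag{11}$$

The Paley–Wiener theorem [5, Chap. 2] states that, if $m\in L^1(\mathbb R_+)$ and its Laplace transform satisfies $1+\hat m(z)\ne0$ for $\operatorname{Re}z\ge0$, then $\delta_0+m$ has a convolution inverse $\delta_0+n$ with $n\in L^1(\mathbb R_+)$. Apply it to $e^{-\alpha\tau}h(\tau)/G^\star$. If (9) has no zero in $\operatorname{Re}z\ge\alpha$, it follows that $\mathcal L$ is invertible on functions on $(-\infty,T]$ with the norm $\sup_{t\le T}e^{-\alpha t}|f(t)|$. The inverse preserves continuity and is bounded independently of $T$.

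(a) Choose $0<\rho<\min\{r,\kappa\}$ such that $H$ has no zero in $\operatorname{Re}z\ge-\rho$, and let $\varepsilon=\|x_0-x^\star\|$. By Lemma 1, $\|x-x^\star\|+|\tilde u|+J\le C\varepsilon$ on $[0,2L]$. Suppose that $|\tilde u|+J\le\delta$ on $[0,T]$, where $T\ge2L$ and $\delta$ is small. By (2) and (3), the law is unsaturated on $[L,T]$, and for $t\in[2L,T]$,

$$e^{\rho t}J(t)\le e^{C\delta}\Big(\int\beta v_\rho s^\star\Big)\sup_{0\le\tau\le T}e^{\rho\tau}J(\tau).$$

Since $\rho<r$, the integral is smaller than $1$. For $\delta$ small, this gives $J\le C\varepsilon e^{-\rho t}$ on $[0,T]$.

Extend $\tilde u$ by zero to negative times. On $[0,L]$ one has $|\mathcal L\tilde u|\le C\varepsilon$, and on $[L,T]$ relations (10) and (11) apply. Inverting $\mathcal L$ with $\alpha=-\rho$ yields

$$\sup_{[0,T]}e^{\rho t}|\tilde u|\le C\varepsilon+C\delta\sup_{[0,T]}e^{\rho t}|\tilde u|.$$

Once $\delta$ is fixed small enough, $|\tilde u|+J\le C\varepsilon e^{-\rho t}$ on $[0,T]$. If $C\varepsilon<\delta$, continuity extends this bound to all times. Then (2) and (3) give $\|x(t)-x^\star\|\le C\varepsilon e^{-\rho t}$.

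(b) Let $z_0$ be a zero with largest real part $\lambda>0$. By (9), $\mathcal Le^{z_0t}=0$. A solution of $\mathcal L\tilde u=N[\tilde u]$ on $(-\infty,0]$ is sought in the form

$$\tilde u(t)=\varepsilon\operatorname{Re}e^{z_0t}+\eta(t),\qquad\sup_{t\le0}e^{-2\lambda t}|\eta(t)|\le\varepsilon,$$

with $\eta$ continuous. The operator $\mathcal L$ is invertible for $\alpha=2\lambda$. By (11), the map $\eta\mapsto\mathcal L^{-1}N[\tilde u]$ has values of norm $O(\varepsilon^2)$ and Lipschitz constant $O(\varepsilon)$ on this ball. It therefore has a fixed point for small $\varepsilon$.

Then $u=u^\star+\tilde u>0$, and $\bar x(t)=(\bar s(t),0)$ with $\bar s=s^\star e^{-\xi}$ is an unsaturated closed-loop trajectory in $\mathcal X$. It tends to $x^\star$ as $t\to-\infty$. Along it, $y-1$ is a bounded solution of $\dot f=-\kappa f$ on $(-\infty,0]$, so $y\equiv1$. Moreover $\tilde u(0)=\varepsilon+O(\varepsilon^2)\neq0$, so $d=\frac12\|\bar x(0)-x^\star\|>0$.

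Now start from $\big(\bar s(-T),\ \varepsilon'(1-\bar s(-T))\big)$, with $T$ large and then $\varepsilon'>0$ small. This state has $y=1$ and $i_0\ne0$, and it is as close to $x^\star$ as desired. By Lemma 1, its trajectory is unsaturated on $[0,T]$ and lies outside the ball at time $T$.

Finally, an input that imposes $\dot V=-rV$ gives $y\equiv1$, because $J>0$. Hence $uG=F$ almost everywhere, that is, $u=U(x)$ as long as $G>g_0$. By uniqueness, it produces the same trajectory on $[0,T]$. $\square$

### 3.2 Minimum phase profiles

For $\omega>0$, let

$$q_\omega(a)=\int_0^a\theta(\sigma)\sin\big(\omega(a-\sigma)\big)d\sigma.$$

This is the solution of $q''+\omega^2q=\omega\theta$ with $q(0)=q'(0)=0$. The relevant condition is

$$q_\omega(a)\ge0\qquad\text{for all }a\in[0,L]\text{ and all }\omega>0.\tag{P}$$

It does not involve $\mu$, $\gamma$ or $r$.

**Theorem 1 (Characterization of minimum phase profiles).** *Let $B$, $\mu$, $\gamma$, $r$ and $\theta$ be given.*

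*(a) If (P) holds, the system is minimum phase for every admissible $\beta$. Hence $x^\star$ is locally exponentially stable under (7), for all $\kappa>0$ and $g_0\in(0,G^\star)$.*

*(b) If (P) fails, there is an admissible $\beta\in C^\infty[0,L]$ for which $H$ has a zero with positive real part. Hence $x^\star$ is unstable under (7), for all $\kappa>0$ and $g_0\in(0,G^\star)$.*

*Proof.* Two facts are used. First,

$$\chi(a,j\omega)=\omega^{-1}q_\omega'(a)-jq_\omega(a).\tag{12}$$

Second, $q_\omega(a)>0$ for $a$ slightly larger than $\underline a$.

(a) By (P) and these facts, $-\operatorname{Im}H(j\omega)=\int Wq_\omega>0$ for every $\omega>0$. The function $-\operatorname{Im}H$ is harmonic in the first quadrant and vanishes on the real axis. By (9), it tends to zero at infinity. The maximum principle shows that it is positive in the open quadrant. Moreover $H>0$ on $[0,\infty)$, because $k\ge0$ and $k(0)>0$. By conjugation, $H$ has no zero in $\operatorname{Re}z\ge0$, and Lemma 2(a) applies.

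(b) Choose $\omega$ such that $q=q_\omega$ takes a negative value. Then $q$ takes both signs.

We claim that no nonzero real pair $(\alpha_1,\alpha_2)$ satisfies $\alpha_1q'+\alpha_2q\ge0$ on $[0,L]$. If $\alpha_1=0$, the inequality would give $q$ a constant sign. If $\alpha_1\neq0$, the function $\alpha_1q(a)e^{\alpha_2a/\alpha_1}$ would be nondecreasing and zero at $a=0$, with the same consequence.

By (12), the claim means that

$$\min_{|\zeta|=1}\ \max_{0\le a\le L}\operatorname{Re}\big(\zeta\chi(a,z)\big)>0\tag{13}$$

at $z=j\omega$. By continuity, (13) also holds at some $z_0$ with $\operatorname{Re}z_0>0$.

Fix any $u^\star>0$, put $s^\star=e^{-u^\star\Phi}$, and consider the convex set

$$\mathcal C=\Big\{\int\beta vs^\star\chi(\cdot,z_0)\ :\ \beta\in C^\infty[0,L],\ \beta>0\Big\}\subset\mathbb C.$$

If $0\notin\mathcal C$, separation in the plane gives $\zeta$ with $|\zeta|=1$ such that $\int\beta vs^\star\operatorname{Re}(\zeta\chi(\cdot,z_0))\le0$ for every smooth positive $\beta$. This forces $\operatorname{Re}(\zeta\chi(a,z_0))\le0$ for all $a$, contrary to (13).

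Hence the integral vanishes for some $\beta$. Rescale it so that $\int\beta vs^\star=1$. Then $\beta$ is admissible, its equilibrium input is $u^\star$, and $H(z_0)=0$. Lemma 2(b) concludes the proof. $\square$

When $\theta$ has bounded variation, its right-continuous version is used. The measure $d\theta$ is defined by $\theta(a)=d\theta([0,a])$, so it includes an atom $\theta(0)$ at the origin. Fubini's theorem gives

$$\omega q_\omega(a)=\int_{[0,a]}\big(1-\cos\omega(a-\sigma)\big)d\theta(\sigma).\tag{14}$$

**Corollary 1.**

*(i) Every nondecreasing profile satisfies (P).*

*(ii) A profile that vanishes on $(b,L)$ for some $b<L$ violates (P).*

*(iii) Let $\theta$ be constant on each age class of a partition $0=a_0<a_1<\dots<a_n=L$, where $a_1,\dots,a_{n-1}$ are linearly independent over $\mathbb Q$. Then (P) holds if and only if $\theta$ is nondecreasing.*

The independence assumption holds for almost every partition, and for every partition into two classes.

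*Proof.* Assertion (i) follows from (14).

For (ii), one has $\chi(a,j\omega)=e^{-j\omega(a-b)}\chi(b,j\omega)$ when $a\ge b$. Since $\chi(b,\cdot)$ is a nonzero entire function, there is $\omega>2\pi/(L-b)$ with $\chi(b,j\omega)\ne0$. The imaginary part of $\chi(\cdot,j\omega)$ then changes sign on $(b,L)$.

For (iii), let $\Delta_l$ be the atom of $d\theta$ at $a_l$, and suppose that $\Delta_m<0$. Choose $a\in(a_m,a_{m+1})$ outside the rational span of $a_1,\dots,a_m$. The numbers $a-a_0,\dots,a-a_m$ are rationally independent. By Kronecker's theorem, there is $\omega>0$ such that, modulo $2\pi$, the phase $\omega(a-a_l)$ is arbitrarily close to $0$ for $l<m$ and to $\pi$ for $l=m$. By (14), $\omega q_\omega(a)$ is then arbitrarily close to $2\Delta_m<0$. $\square$

**Remark 1.** The instability cannot be seen with age-independent $\beta$ and $\gamma$. In that case $w(a)=\beta\int_0^{L-a}c(a+\tau)e^{(r-\gamma)\tau}d\tau$ is nonincreasing, and so are $W$ and $k$. As in [10], the function $zH(z)=\int|k'(\tau)|(1-e^{-z\tau})d\tau$ then has positive real part for $\operatorname{Re}z\ge0$, $z\ne0$. Since $H(0)>0$, the system is minimum phase for every profile.

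**Remark 2.** An unstable zero obstructs exact regulation, not eradication. The constant input $u^\star$ always gives $s\le s^\star$, hence $\dot V\le-rV$, but this is guaranteed only after a whole lifetime $L$.

### 3.3 Examples

*A profile that satisfies (P) without being monotone.* Let $L=3$, and let $\theta$ take the values $5,10,9$ on three classes of unit length. For $a\le2$, (14) is nonnegative. For $a>2$ it equals

$$9-\operatorname{Re}\big[e^{j\omega a}(5+5e^{-j\omega}-e^{-2j\omega})\big],$$

and

$$|5+5e^{-j\omega}-e^{-2j\omega}|^2=81-20(1-\cos\omega)^2.$$

Hence (P) holds. By Corollary 1(iii), an arbitrarily small displacement of the class limits can destroy it.

*A preschool programme.* Let $\theta=1$ on $[0,b)$ and $\theta=0$ afterwards, with $2b\le L$. Consider the idealized weight $W$ proportional to $1$ on $[0,b)$, to $\Lambda>0$ on $[b,2b)$ and to $0$ afterwards. Thus $\Lambda$ is the contribution of school ages to the output at equilibrium, relative to that of preschool ages. With $\zeta=bz$, the function $z^2H(z)$ is proportional to

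$$\zeta-1+e^{-\zeta}+\Lambda(1-e^{-\zeta})^2.$$

Its nonzero roots solve $\Lambda=\Psi(\zeta):=(1-\zeta-e^{-\zeta})/(1-e^{-\zeta})^2$, and

$$\Psi(j\omega)=\frac{1-\cos\omega-\omega\sin\omega+j(\omega\cos\omega-\sin\omega)}{2(1-\cos\omega)}.$$

For $\omega>0$, this is real and positive exactly when $\tan\omega=\omega$ and $\sin\omega<0$. At such points,

$$\Psi(j\omega)=\tfrac12\sqrt{1+\omega^2},\qquad\operatorname{Re}\Psi'(j\omega)=\frac{-\omega\sin\omega}{2(1-\cos\omega)}>0.$$

As $\Lambda$ increases, roots can therefore cross the imaginary axis only from left to right. Roots in the right half-plane satisfy $|\zeta|\le2+4\Lambda$. There are none for $\Lambda\le1$, by the argument of Remark 1, and $H(0)>0$ for all $\Lambda$. Consequently $H$ has a zero with positive real part if and only if

$$\Lambda>\tfrac12\sqrt{1+\omega_1^2}\approx2.30,$$

where $\omega_1\approx4.493$ is the first positive root of $\tan\omega=\omega$. At the threshold, the oscillation has period $2\pi b/\omega_1\approx1.40\,b$.

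This step weight is an $L^1$ limit of weights $\beta vs^\star$ with $\beta$ smooth and admissible. Above the threshold, Hurwitz's theorem and Lemma 2(b) give instability for all sufficiently close ones.

## 4 Positive closed-loop stabilization

Theorem 1 is local. Far from $x^\star$ the zero dynamics is nonlinear and the law may saturate. For nondecreasing profiles both difficulties can be overcome, because the linearizing input is then an average of its own past, up to terms that decay.

### 4.1 Stabilizing law

Put $\ell=L-\underline a$.

**Lemma 3.** *Let $\theta$ be nondecreasing. Let $s(t,\cdot)$ be given on $[0,L]$ by (2), with continuous functions $0\le u\le\bar u$ and $0\le J\le BL$. Define*

$$\pi(t,\tau)=\int_{[0,L-\tau]}w(\sigma+\tau)\,s(t,\sigma+\tau)\,d\theta(\sigma)\ \ge0.$$

*Then*

$$F=\int_0^\ell\pi(t,\tau)u(t-\tau)\,d\tau+O(|J|_t),\qquad G=\int_0^\ell\pi(t,\tau)\,d\tau.\tag{15}$$

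*Moreover $\pi$ is bounded and, for each $\ell'<\ell$, it has a positive lower bound on $0\le\tau\le\ell'$. These bounds depend on $u$ and $J$ only through $\bar u$.*

*Proof.* The vaccination term in the exponent of (2) equals

$$\int_{[0,a]}\int_0^{a-\sigma}u(t-\tau)\,d\tau\,d\theta(\sigma).$$

It is absolutely continuous in $a$, with derivative $\int_{[0,a]}u(t-a+\sigma)d\theta(\sigma)$. Since $\beta$ is Lipschitz, the infection term has derivative $O(|J|_t)$. Integration by parts, with $s(t,0)=1$ and $w(L)=0$, gives

$$w(0)+\int w's=-\int w\,\partial_as=\int w(a)s(t,a)\int_{[0,a]}u(t-a+\sigma)\,d\theta(\sigma)\,da+O(|J|_t).$$

Substituting $a=\sigma+\tau$ yields the formula for $F$, since $\pi=0$ for $\tau>\ell$. The same substitution with $u$ replaced by $1$ yields the formula for $G$.

Clearly $\pi\le\|w\|_\infty\|\theta\|_\infty$. By (2), $s$ has a lower bound $\underline s>0$. With $\delta=(\ell-\ell')/2$ and $\tau\le\ell'$,

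$$\pi(t,\tau)\ge\underline s\;\theta(\underline a+\delta)\min_{[0,L-\delta]}w>0.\qquad\square$$

The next lemma is a form of Doeblin's argument.

**Lemma 4.** *Let $p(t,\cdot)$, $t\ge T$, be a measurable family of probability densities on $[0,\ell]$, with $p\le p_1$ everywhere and $p\ge p_0>0$ for $\tau\le\ell/2$. Let $u$ be continuous, with $0\le u\le\bar u$ and, for some $\alpha>0$,*

$$\Big|u(t)-\int_0^\ell p(t,\tau)u(t-\tau)\,d\tau\Big|\le Ce^{-\alpha t},\qquad t\ge T.$$

*Then $u$ converges exponentially, with constants that depend only on those in the statement.*

*Proof.* Fix $t_0\ge T$, and let $[m,M]$ be the range of $u$ on $[t_0-\ell,t_0]$. Let $u_1$ agree with $u$ on this interval and solve the linear Volterra equation $u_1(t)=\int_0^\ell p(t,\tau)u_1(t-\tau)d\tau$ for $t>t_0$. Grönwall's inequality gives $|u-u_1|\le Ce^{-\alpha t_0}$ on $[t_0,t_0+\ell]$.

The functions $M-u_1$ and $u_1-m$ solve the same equation with nonnegative histories, so they are nonnegative. One of them, say $f$, has integral at least $(M-m)\ell/8$ over $[t_0-\ell/4,t_0]$. On each subsequent interval of length $\ell/4$, $f$ is at least $p_0$ times its integral over the preceding one. With $\nu=p_0\ell/4\le1/2$, four steps give $f\ge\nu^4(M-m)/2$ on $(t_0,t_0+\ell]$. Therefore

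$$\operatorname*{osc}_{[t_0,t_0+\ell]}u\le\Big(1-\frac{\nu^4}2\Big)\operatorname*{osc}_{[t_0-\ell,t_0]}u+Ce^{-\alpha t_0}.$$

The oscillations over consecutive windows thus decay exponentially. Since consecutive windows share an endpoint, $u$ converges exponentially. $\square$

The design parameters are now specified. Put $\bar F=w(0)+\int\max\{w',0\}$, so that $F\le\bar F$ on $\mathcal X$. Choose successively $\kappa$, an age $\bar a\in(\underline a,L)$ and $g_0$ such that

$$\kappa>\frac{\bar F}{1-\int_0^{\underline a}w},\qquad 0<g_0\le\theta(\bar a)\Big(1-\frac{\bar F}\kappa-\int_0^{\bar a}w\Big).\tag{16}$$

For a nondecreasing profile and an admissible $\beta$, this is possible with $\bar a$ close to $\underline a$. It implies $g_0<G^\star$, because $G^\star\ge\theta(\bar a)(1-\int_0^{\bar a}w)$.

**Theorem 2 (Global stabilization).** *Let $\theta$ be nondecreasing, let $\beta$ be admissible, and assume (16). There are $C,T,\rho>0$ such that every solution of (1), (7) starting in $\mathcal X$ has the following properties.*

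*(a) For all $t\ge0$,*
$$y(t)-1\le(y(0)-1)e^{-\kappa t},\qquad\|i(t,\cdot)\|_\infty\le Ce^{-rt}.$$

*(b) The law is unsaturated for $t\ge T$.*

*(c) For all $t\ge0$,*
$$|u(t)-u^\star|+\|s(t,\cdot)-s^\star\|_\infty\le Ce^{-\rho t}.$$

*(d) If $i_0\ne0$, then $e^{rt}V(t)$ has a finite positive limit.*

*Moreover $\|x(t)-x^\star\|\le Ce^{-\rho t}\|x_0-x^\star\|$, so $x^\star$ is globally exponentially stable in $\mathcal X$.*

*Proof.* Write $\tilde y=y-1$ and $\bar u=\sup_{\mathcal X}U$.

(a) If $F+\kappa\tilde y>0$, then $y>1-\bar F/\kappa$. By monotonicity and (16),

$$G\ge\theta(\bar a)\int_{\bar a}^Lws\ge\theta(\bar a)\Big(y-\int_0^{\bar a}w\Big)>g_0,$$

so the law is unsaturated. Otherwise $u=0$. In both cases,

$$\dot{\tilde y}=\min\{F,-\kappa\tilde y\},\tag{17}$$

which gives the first inequality.

The weight $v$ vanishes at $L$, so $V$ does not dominate $J$ pointwise. It does so after integration in time. Choose $\alpha>0$ with $\int\beta v_{-\alpha}\le1/2$. By (4),

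$$\frac d{dt}\big(e^{-\alpha t}V_{-\alpha}\big)\le-\tfrac12e^{-\alpha t}J.$$

Since $0\le V_{-\alpha}\le V$, for every integer $n\ge0$,

$$\int_n^{n+1}J\,dt\le2e^\alpha V(n).\tag{18}$$

Put $Q_n=e^{rn}V(n)$. By (5) and (18),

$$Q_{n+1}-Q_n=\int_n^{n+1}e^{rt}\tilde yJ\,dt\le Ce^{-\kappa n}Q_n.$$

Hence $(Q_n)$ is bounded, and (18) gives $\int_n^{n+1}J\,dt\le Ce^{-rn}$. For $t\ge L$, (3) then yields $i(t,a)\le C\int_{t-L}^tJ\le Ce^{-rt}$. For $t\le L$ the bound is trivial.

(b) By (a) and (6), the quantity $\int w(1-s)=\int w-1-\tilde y$ has a positive lower bound for large $t$. On the other hand, (2) gives

$$1-s(t,a)\le-\log s(t,a)\le\|\theta\|_\infty\int_0^\ell u(t-\tau)\,d\tau+Ce^{-rt}.$$

Thus $\int_0^\ell u(t-\tau)d\tau\ge m_0>0$ for large $t$. Since $u\le\bar u$, at least $m_0/2$ of this integral comes from $\tau\le\ell'=\ell-m_0/(2\bar u)$. By Lemma 3, there are $F_0>0$ and $T_1\ge L$, independent of $x_0$, such that $F\ge F_0$ for $t\ge T_1$.

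For such $t$, (17) gives $\dot{\tilde y}\ge F_0/2$ whenever $\tilde y\le-F_0/(2\kappa)$. Since $\tilde y\ge-1$, it follows that $\tilde y\ge-F_0/(2\kappa)$ for all $t\ge T=T_1+2/F_0$. Then $F+\kappa\tilde y\ge F_0/2$, and the law is unsaturated.

(c) By (b), $|\tilde y|\le Ce^{-\kappa t}$, and $u=(F+\kappa\tilde y)/G$ with $G>g_0$ for $t\ge T$. Relation (15) becomes

$$u(t)=\int_0^\ell\frac{\pi(t,\tau)}{G}\,u(t-\tau)\,d\tau+O\big(e^{-\min\{r,\kappa\}t}\big).$$

By Lemma 3, the kernel $\pi/G$ satisfies the assumptions of Lemma 4, uniformly in $x_0$. Hence $u$ converges exponentially to some $u_\infty\ge0$. By (2), $s$ converges exponentially and uniformly in age to $e^{-u_\infty\Phi}$. Since $y\to1$, one has $u_\infty=u^\star$.

(d) The bound on $|\tilde y|$ and (18) give $|e^{rt}V(t)-Q_n|\le Ce^{-\kappa n}Q_n$ on $[n,n+1]$. Each $Q_n$ is positive by Lemma 1. The product of the ratios $Q_{n+1}/Q_n$ therefore converges to a positive number, and (d) follows.

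Finally, the last estimate of the theorem holds near $x^\star$ by Theorem 1(a) and Corollary 1(i). Away from $x^\star$ it follows from the uniform bounds in (a) and (c), after adjusting $C$ and $\rho$. $\square$

### 4.2 Positivity analysis

The first example of Section 3.3 shows that monotonicity is not necessary for local stability. It is necessary if the linearizing input is to stay nonnegative without saturation.

A disease-free state $(s,0)$ is called a *vaccinated state* if

$$s(a)=\exp\Big(-\int_0^a\theta(a-\tau)u(-\tau)\,d\tau\Big)$$

for some continuous history $u\ge0$ on $[-L,0]$. At such a state $G>0$, and the input that keeps $y$ constant is $F/G$.

**Theorem 3 (Positivity of the linearizing law).** *Let $B$, $\mu$, $\gamma$ and $r$ be given. The following assertions are equivalent.*

*(i) The profile $\theta$ coincides almost everywhere with a nondecreasing function.*

*(ii) For every admissible $\beta$, one has $F/G\ge0$ at every vaccinated state with $y=1$.*

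*In that case, $F/G$ lies between the minimum and the maximum of the history.*

*Proof.* If (i) holds, Lemma 3 with $J=0$ expresses $F/G$ as an average of the history. This gives (ii) and the last assertion.

If (i) fails, the distributional derivative of $\theta$ on $(0,L)$ is not nonnegative. Hence there is $\varphi\in C_c^\infty(0,L)$ with $\varphi\ge0$ and $\int\theta\varphi'>0$. Extend $\varphi$ by zero, choose $b<L$ to the right of its support, and take the history $u(-\tau)=\varphi(b-\tau)$. The corresponding vaccinated state is $s=e^{-X}$, where

$$X(a)=\int_0^L\theta(\sigma)\varphi(b-a+\sigma)\,d\sigma.$$

The function $X$ is smooth, and $X'(b)=-\int\theta\varphi'<0$. Integration by parts gives $F=\int\beta vsX'$. This is negative for a smooth positive $\beta$ that is sufficiently concentrated near $b$.

Rescale $\beta$ so that $y=1$. Since $0<s\le1$, $s=1$ on $[0,\underline a]$ and $s\not\equiv1$, condition (6) holds. Thus (ii) fails. $\square$

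**Corollary 2.** *Let $\theta$ be constant on age classes whose interior limits are rationally independent. The following assertions are equivalent.*

1. *The profile $\theta$ is nondecreasing.*
2. *The system is minimum phase for every admissible $\beta$.*
3. *For every admissible $\beta$, some choice of $\kappa$ and $g_0$ in (7) makes $x^\star$ globally exponentially stable in $\mathcal X$.*
4. *The positivity property (ii) of Theorem 3 holds.*

*Proof.* Assertion 1 implies 2 by Corollary 1(i) and Theorem 1(a), and it implies 3 by Theorem 2. If 1 fails, then 2 and 3 fail by Corollary 1(iii) and Theorem 1(b). The equivalence of 1 and 4 is Theorem 3. $\square$

## 5 Conclusion and Perspectives

Feedback linearization of the age-dependent SIR model was studied when only the intensity of a fixed vaccination programme can be adjusted. Theorem 1 identifies the profiles that are minimum phase for every admissible transmission coefficient. Programmes with an upper age limit are never among them, whereas programmes that treat everyone above a given age equally always are. For nondecreasing profiles and gains satisfying (16), Theorem 2 gives global exponential convergence of the state and of the input. Theorem 3 shows that these profiles are also characterized by positivity of the linearizing input.

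Some questions are not settled here. It remains open whether (P) alone implies global stability; Corollary 2 answers this only for age classes with rationally independent limits. The results concern the weighted prevalence $V$, and imposing the decay of the unweighted prevalence $J$ leads to different zero dynamics. A non-separable contact kernel would make the weight $w$ depend on the age distribution of the infection. Finally, the law uses exact parameters and a few weighted integrals of the state, so its combination with an observer would have to be studied before any practical use.

## References

[1] L. Almeida, R. Ducasse and E. Paparelli. Optimizing vaccine allocation in an age-structured SIR model. arXiv:2605.18256, 2026.

[2] V. Bansaye, B. Cloez and P. Gabriel. Ergodic behavior of non-conservative semigroups via generalized Doeblin's conditions. *Acta Applicandae Mathematicae*, 166:29–72, 2020.

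[3] M. De la Sen, A. Ibeas and S. Alonso-Quesada. Vaccination strategies for SEIR models using feedback linearization. Preliminary results. arXiv:1103.4479, 2011.

[4] R. A. Fisher. *The Genetical Theory of Natural Selection*. Clarendon Press, 1930.

[5] G. Gripenberg, S.-O. Londen and O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

[6] H. Inaba. Threshold and stability results for an age-structured epidemic model. *Journal of Mathematical Biology*, 28:411–434, 1990.

[7] A. Isidori. *Nonlinear Control Systems*. Springer, third edition, 1995.

[8] I. Karafyllis and M. Krstic. Stability of integral delay equations and stabilization of age-structured models. *ESAIM: Control, Optimisation and Calculus of Variations*, 23:1667–1714, 2017.

[9] A. Lanzon and I. R. Petersen. Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Transactions on Automatic Control*, 53:1042–1046, 2008.

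[10] G. Pólya. Über die Nullstellen gewisser ganzer Funktionen. *Mathematische Zeitschrift*, 2:352–383, 1918.

[11] K. Schmidt, I. Karafyllis and M. Krstic. Yield trajectory tracking for hyperbolic age-structured population systems. *Automatica*, 90:138–146, 2018.

[12] C. Sonveaux, M. Dumont, M. Fiacchini and M. Ajami. An age-structured vaccination strategy for epidemic containment: a model predictive control approach. arXiv:2602.14758, 2026.

[13] C. Sonveaux and J. J. Winkin. State feedback control law design for an age-dependent SIR model. arXiv:2205.08140, 2022.

[14] C. Veil, M. Krstic, I. Karafyllis, M. Diagne and O. Sawodny. Stabilization of predator-prey age-structured hyperbolic PDE when harvesting both species is inevitable. arXiv:2410.06823, 2024.

## Appendix A. Notation summary

| Symbol | Interpretation |
|---|---|
| $\theta$, $\Phi$, $\underline a$ | Age profile of the programme, its primitive and its entry age |
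| $u$, $u^\star$ | Vaccination intensity and its equilibrium value |
| $r$ | Prescribed decay rate |
| $J$, $V$ | Total prevalence and prevalence weighted by reproductive value |
| $y=\int ws$ | Regulated reproduction number |
| $W=ws^\star$ | Contribution of each age to $y$ at equilibrium |
| $F$, $G$ | Drift and input coefficient in $\dot y=F-uG$ |
| $\kappa$, $g_0$ | Feedback gain and floor of the denominator |
| $-H$ | Transfer function from $u$ to $y$ |
| $q_\omega$ | Response of the oscillator of frequency $\omega$ to $\theta$ |
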